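# Efficient Longitudinal Mediation Analysis with More Time Points than Subjects: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient influence curves for longitudinal natural direct and indirect effects contain one density ratio per visit, and their variances can grow exponentially with the number of visits $K$. We study the model in which each conditional density of the likelihood is an $s$-smooth function of a known $d$-dimensional summary of the past. No Markov structure is assumed, and the treatment mechanism is not modeled. With $n$ subjects, uniformly efficient estimation is possible in every such study if and only if $K=o(n^{2s/d-1})$, and root-$n$ estimation is possible if and only if $K=O(n^{2s/d-1})$. For $s>d$, visits may therefore outnumber subjects. An undersmoothed plug-in estimator attains the threshold without a targeting step. For finite-valued time-varying variables, the minimax rate is $\min(1,n^{-1/2}+\sqrt K n^{-s/d})$ up to subpolynomial factors. If the summaries must be learned, the rate becomes $\min(1,\sqrt{K\log K/n})$, even when each variable depends on only two unknown predecessors.

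## 1. Introduction

Wearable devices and electronic records measure mediators far more often than clinic visits do. A trial with a few hundred participants may record glucose, activity and medication thousands of times per person. One would like to know how much of the treatment effect passes through one of these processes, while adjusting for the others.

Random interventions define natural direct and indirect effects in this setting (Zheng and van der Laan, 2017). Efficient estimators for these and related effects are available for a fixed number of visits (Díaz, Williams and Rudolph, 2023; Ou, He and Nabi, 2026). Wang et al. (2023) argued for estimating the conditional densities of the likelihood, so that one fit serves all targets. To make long histories tractable, they proposed letting each density depend on a few *summary covariates*, and they listed the data adaptive choice of summaries as future work. Their theory keeps $K$ fixed. It does not say how long a history this approach can support.

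In this manuscript we answer that question. The deciding quantity is
$$\rho=K\,n^{1-2s/d}.$$
Efficient inference is uniformly possible exactly when $\rho\to0$, and root-$n$ estimation exactly when $\rho$ is bounded. The reason is that the two kinds of error in the fitted densities propagate differently. Squared biases add up over visits, and variances do not. We also show that this protection is lost when the summaries are unknown. The results cover the ordinary g-formula (Robins, 1986) as a special case.

The closest earlier results concern Markov decision processes, where marginal density ratios replace cumulative ones (Xie, Ma and Wang, 2019; Kallus and Uehara, 2020). For finite state spaces, Yin and Wang (2020) proved that the plug-in estimator is efficient, with a bound that requires $n$ to exceed a multiple of the horizon. For Hölder models, Wang, Qi and Wong (2024) obtained root-$n$ rates for sequential regression, under conditions that keep the horizon below $\sqrt n$. For discrete causal graphs, Bhattacharyya et al. (2020) learn an entire interventional law from a sample roughly proportional to the number of variables. For one time point and an unrestricted propensity score, the critical smoothness is $s=d/2$ (Robins et al., 2009; Liu et al., 2017), which is our threshold at $K=1$. We know of no earlier sharp threshold for the number of visits in a nonparametric model.

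With finitely many summary values, one can simulate counterfactual trajectories by replaying stored transitions, in the manner of Mandel et al. (2016). With continuous summaries no value recurs, and the threshold comes from the resulting interpolation error. Our proofs borrow the total variance identity and the device of an oracle estimator from Xie, Ma and Wang (2019) and Yin and Wang (2020). The main lower bound combines the mixtures of Robins et al. (2009) with moment matching, as in Wu and Yang (2019). The new ingredient is Lemma 5.3, which controls a product of arbitrarily many estimated, possibly signed, kernels.

Sections 2 and 3 define the model and the targets. Section 4 gives the estimator, and Section 5 states the threshold. Section 6 gives rates beyond it, and Section 7 treats unknown summaries. Proofs are in the appendices.

## 2. Data and Model

We observe $n$ IID copies of
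$$O=(L_0,A_1,R_1,Z_1,L_1,\dots,A_K,R_K,Z_K,L_K)\sim P.$$
Here $A_t$ is treatment or censoring, $Z_t$ is the mediator, and $R_t,L_t$ are covariates. List the non-treatment nodes in time order as $X_0=L_0,X_1,\dots,X_m$, with $m=3K$. They take values in arbitrary standard Borel spaces. Write $\mathrm{Pa}(X_j)$ for everything preceding $X_j$, and $P_n$ for the empirical measure.

### 2.1. Summary Covariates

For $j\ge1$, a known map $c_j$ defines the summary $C_j=c_j(\mathrm{Pa}(X_j))$, and
$$P(X_j\in\cdot\mid \mathrm{Pa}(X_j))=p_j(\cdot\mid C_j).$$
The summary takes values in a disjoint union of at most $J$ copies of $[0,1]^d$, called *strata*. A summary with fewer continuous coordinates can be completed by independent uniform variables appended to $L_0$.

The summary may also take values in an extra set on which $p_j$ is known, as after death or censoring. Nothing is assumed or estimated on that set, and all basis functions and influence curve terms below are zero there.

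Fix $d\ge1$, $s>0$, $J\ge2$, $0<\delta\le1/4$, $\Lambda\ge2$ and $\tau\ge4$. We assume the following for every $j\ge 1$.

**(A1) Positivity.** On the strata, the law $G_j$ of $C_j$ has a Lebesgue density in $[\delta,1/\delta]$.

**(A2) Smoothness.** On each stratum there is a probability measure $\nu$, possibly unknown and depending on $j$, such that $p_j(dx\mid c)=p_j(x\mid c)\nu(dx)$ with $\delta\le p_j(x\mid c)\le1/\delta$. For every $x$, the function $c\mapsto p_j(x\mid c)$ has Hölder norm of order $s$ at most $\Lambda$.

No smoothness in $x$ is required. Because $\nu$ is arbitrary, (A2) allows very small per-visit hazards. The law of $L_0$ and the treatment mechanism are not otherwise restricted. The letters $c,C$, when used as constants, depend only on the six fixed constants unless stated otherwise. They never depend on $K$.

## 3. Target Parameters

### 3.1. Natural Direct and Indirect Effects

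Fix two regimes $\bar a,\bar a'$. For $v=(x_0,\dots,x_{j-1})$, let $c_j^*(v)$ be the summary computed with treatments set to $\bar a'$ if $X_j$ is a mediator, and to $\bar a$ otherwise. Put $p_j^*(\cdot\mid v)=p_j(\cdot\mid c_j^*(v))$, and let $p_0^*$ be the law of $L_0$. For a known function $Y\in[0,1]$ of $(X_0,\dots,X_m)$, define
$$M=p_0^*\otimes p_1^*\otimes\dots\otimes p_m^*,\qquad \Psi=\Psi^{\bar a,\bar a'}(P)=MY.$$
This is the g-computation formula of Zheng and van der Laan (2017), whose identification assumptions give it a causal meaning. The natural indirect effect is $\Psi^{\bar a,\bar a}-\Psi^{\bar a,\bar a'}$, and the natural direct effect is $\Psi^{\bar a,\bar a'}-\Psi^{\bar a',\bar a'}$.

Let $C_j^*=c_j^*(X_0,\dots,X_{j-1})$. For each pair of regimes considered, we assume:

**(A3) Overlap of summaries.** On the strata, the law of $C_j^*$ under $M$ has a density $w_j\le\tau$ with respect to $G_j$.

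A *design* consists of the node spaces, summary maps, regimes and outcome. Its model $\mathcal M$ contains all laws satisfying the summary restriction and (A1)–(A3).

### 3.2. Efficient Influence Curve (EIC)

For bounded $g(v,x)$, write
$$\dot g(v,x)=g(v,x)-\int g(v,x')\,p_j^*(dx'\mid v),\qquad \mathcal V_j(g)=M\dot g^2.$$
Let $Q_j=E_M[Y\mid X_0,\dots,X_j]$, defined everywhere by integrating the later kernels. Orthogonality of martingale increments gives
$$\sum_{j=0}^m\mathcal V_j(Q_j)=\mathrm{Var}_M(Y).\tag{1}$$

**Lemma 3.1.** In the model defined by the summary restriction, the EIC at $P\in\mathcal M$ is $D=Q_0(L_0)-\Psi+\sum_{j\ge1}D_j(C_j,X_j)$, where
$$D_j(c,x)=w_j(c)\,E_M[\dot Q_j(X_0,\dots,X_{j-1},x)\mid C_j^*=c].$$
Its variance $\sigma^2$ is at most $\tau\,\mathrm{Var}_M(Y)$.

The proof is in Appendix A. Influence curves of this form appear in van der Laan (2014).

The nonparametric EIC of Wang et al. (2023) remains a gradient in this model, but it can be exponentially less efficient. Suppose that a single treatment is randomized fairly, the mediators are independent Bernoulli$(3/4)$ under treatment and Bernoulli$(1/4)$ under control, and $Y\in L_K$ is an independent fair coin. The nonparametric EIC then has variance $(7/3)^K/2$, while $\sigma^2$ stays bounded.

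### 3.3. Comparison with Sequential Regression

We do not require $C_{j+1}$ to be a function of $C_j$ and the newest variables. For example, $L_t$ may depend on the mediator at visit $\lceil t/2\rceil$. The regressions $Q_j$ can then depend on a number of variables proportional to $j$, although every likelihood factor is low-dimensional. Our estimator never estimates $Q_j$ or $w_j$.

## 4. Estimation of the Data Likelihood

Choose a side length $h=2^{-l_*}$ and put $k=h^{-d}$. A *polynomial* will always have degree at most $\lceil s\rceil-1$. For a dyadic cube $B$ in a stratum, let $e_B$ be the vector of a Lebesgue-orthonormal polynomial basis on $B$, extended by zero. At node $j$, put $\hat\Sigma_B=P_n[e_B(C_j)e_B(C_j)^\top]$, and call $B$ *full* if $\hat\Sigma_B\succeq(\delta/2)I$.

**Algorithm 1.**

1. At each node $j\ge1$, start from the strata. Split a cube of side greater than $h$ whenever all its dyadic children are full. Call the final partition $\mathcal P_j$.
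2. For $c\in B\in\mathcal P_j$, define
$$\hat p_j(\cdot\mid c)=\sum_{i=1}^nW_i(c)\,\delta_{X_{ij}},\qquad W_i(c)=n^{-1}e_B(c)^\top\hat\Sigma_B^{-1}e_B(C_{ij}),$$
where $\delta_x$ is a point mass.
3. Form $\hat M$ from the empirical law of $L_0$ and the kernels $\hat p_j(\cdot\mid c_j^*(v))$.
4. Return $\hat MY$ truncated to $[0,1]$, and call it $\hat\Psi$. If some stratum is not full, return $1/2$.

The weights sum to one but may be negative. The fitted kernels do not depend on the regimes or the outcome. The adaptive partition allows a bounded expected number of observations per cube, which removes logarithmic factors from the threshold.

## 5. Asymptotic Efficiency and Simultaneous Inference

### 5.1. The Threshold

Let $\mathcal R(n,K)$ be the supremum, over designs with $K$ visits, of the minimax root mean squared error over $\mathcal M$. Call an estimator *uniformly asymptotically normal* if the law of its error times $\sqrt n$ approaches $N(0,\sigma_{n,P}^2)$ in bounded Lipschitz distance, uniformly in $P\in\mathcal M$, for some bounded array $\sigma_{n,P}$.

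**Theorem 5.1 (Sharp threshold).** Let $K=K_n$ and $\rho_n=K_nn^{1-2s/d}$.

1. If $\rho_n\to0$, then Algorithm 1 with $k\asymp(n^2K)^{d/(2s+d)}$ is uniformly asymptotically normal. Its asymptotic variance and $nE(\hat\Psi-\Psi)^2$ are at most $\sigma^2+o(1)$, uniformly over designs and $P\in\mathcal M$.
2. If $\rho_n\not\to0$, there are designs for which no estimator is uniformly asymptotically normal.
3. $\mathcal R(n,K_n)=O(n^{-1/2})$ if and only if $\rho_n=O(1)$.

The same statements hold for the natural direct effect and for the natural indirect effect, each with its own efficiency bound.

For comparison, adding $K$ second-order remainders of the usual size $n^{-2s/(2s+d)}$ would require $K=o(\sqrt n)$, however smooth the densities are.

The negative statements are proved in Appendix F. The positive ones follow from a finite-sample expansion.

**Theorem 5.2 (Expansion).** There is $c_0>0$ with the following property. Suppose that $k\le c_0n$ and
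$$\eta:=\sqrt{nK}\,h^s+\sqrt{k/n}\le\bar\eta.$$
Then there is a mean zero function $D^{(k)}$ with variance $\sigma_k^2\le(1+Ch^{s\wedge1})\sigma^2$ such that
$$\sqrt n\,E|\hat\Psi-\Psi-P_nD^{(k)}|\le C\eta,\qquad \{nE(\hat\Psi-\Psi)^2\}^{1/2}\le\sigma_k+C\eta.$$
The Wasserstein-1 distance between the law of $\sqrt n(\hat\Psi-\Psi)$ and $N(0,\sigma_k^2)$ is at most $C\eta$. Here $C$ may also depend on $\bar\eta$. For fixed $K$ and $P$, we have $D^{(k)}\to D$ in $L^2(P)$ as $k\to\infty$.

The proof is in Appendices C and D. Taking $k\asymp\min\{(n^2K)^{d/(2s+d)},c_0n\}$ gives
$$\eta\le C(\rho^{d/(4s+2d)}+\rho^{1/2}).$$
This proves part 1 of Theorem 5.1 and sufficiency in part 3.

### 5.2. Propagation of Errors

The next lemma uses neither polynomials nor positivity of the fitted kernels. Let $\mathcal F_0$ be trivial, let $\mathcal F_j$ be generated by $\mathrm{Pa}(X_j)$ for all subjects, and let $\mathcal F_{m+1}$ contain all the data. For a signed measure $\mu$ and a signed kernel $\xi$, write $\mu\xi g=\iint g(v,x)\,\xi(dx\mid v)\,\mu(dv)$. Random measures and kernels are assumed to have bounded total variation.

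**Lemma 5.3.** Let $\tilde M=\bigotimes_{j=0}^m(p_j^*+\xi_j)$, where $\xi_j$ is an $\mathcal F_{j+1}$-measurable signed kernel of total mass zero. Suppose that for every $j$ and bounded $g$ there is a bounded, nonrandom function $T_jg(v)$, with values in a separable Hilbert space, such that
$$\|MT_jg\|^2\le\mathcal V_j(g),\qquad M\|T_jg\|^2\le\kappa\,\mathcal V_j(g).\tag{2}$$
Suppose also that, for every $\mathcal F_j$-measurable $\mu$,
$$\mathrm{Var}(\mu\xi_jg\mid\mathcal F_j)\le\alpha^2\|\mu T_jg\|^2,\qquad |E(\mu\xi_jg\mid\mathcal F_j)|\le\beta\|\mu T_jg\|.\tag{3}$$
If $\alpha^2\kappa\le1/4$, then every bounded $f$ satisfies
$$\{E(\tilde Mf-Mf)^2\}^{1/2}\le3\,(\alpha+\beta\sqrt{m+1})\,e^{4\beta^2\kappa m}\,\mathrm{Var}_M(f)^{1/2}.$$

The proof is in Appendix B. In our application $\alpha^2\asymp1/n$, $\beta\asymp h^s$ and $\kappa\asymp k$. When $\beta=0$, the bound does not involve the number of nodes.

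### 5.3. Simultaneous Inference

Consider a fixed number of targets or contrasts, and suppose that $\eta\to0$. Divide the subjects into $b$ batches of size $n'=\lfloor n/b\rfloor$, and run Algorithm 1 on each batch with the same $k$. Let $\hat\Omega$ be $n'$ times the sample covariance of the batch estimates.

**Corollary 5.4.** If $b\to\infty$ and $b^{3/2}\eta\to0$, then $\hat\Omega-\mathrm{Cov}_P(D^{(k)})\to0$ in probability, uniformly. Simultaneous Gaussian intervals centered at the full-sample estimates have uniformly correct asymptotic coverage, provided the marginal variances stay away from zero.

## 6. Rates Beyond the Threshold

We now restrict attention to finite-valued time-varying nodes. The summaries remain continuous, for example through baseline covariates.

**(A4)** Each $\nu$ in (A2) is uniform on a known set of at most $J$ points.

**Theorem 6.1.** Let $\mathcal R_4$ be the analogue of $\mathcal R$ under (A4), and put $\rho'=\min(\rho,n)$. For all $K$ and all sufficiently large $n$,
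$$\frac c{\sqrt n}\Big(1+\mathbb I_{\{\rho\ge1\}}\sqrt{\rho'}\,e^{-C\sqrt{\log(16\rho')}}\Big)\le\mathcal R_4(n,K)\le C\Big\{\frac1{\sqrt n}+\sqrt K\Big(\frac{\log n}n\Big)^{s/d}\Big\}.$$
Hence, uniformly in $K$,
$$\mathcal R_4(n,K)=n^{o(1)}\min(1,\;n^{-1/2}+\sqrt K\,n^{-s/d}).$$
Algorithm 1 attains the upper bound with $k$ a sufficiently small multiple of $n/\log n$. If $K\le n^{2s/d}$, all its fitted kernels are probability kernels with probability at least $1-Cn^{-2}$.

The proof is in Appendices E and F.

On the event just described, all estimates come from one proper likelihood. Survival curves are then monotone, and competing risks sum to at most one. Also, $\hat MY$ can be computed by forward simulation, with $3K$ kernel evaluations per trajectory. By Theorem 5.2, this version is efficient whenever $\rho(\log n)^{2s/d}\to0$.

## 7. Data Adaptive Summary Covariates

Consider a single fairly randomized treatment $A$, with $A_t=A$, $\bar a=\bar1$ and $\bar a'=\bar0$. All other nodes take values in $\{-1,1\}$, with conditional probabilities in $[1/4,3/4]$. Each node depends on $A$ and on at most $r\ge2$ earlier nodes.

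If these parents are known, (A1)–(A3) hold for every $s$, with constants depending on $r$. Theorem 5.1 then gives efficiency for any $K$ polynomial in $n$.

**Theorem 7.1.** If the parents are unknown and $K\ge40$, the minimax root mean squared error, for the least favorable outcome $Y\in[0,1]$, is of order
$$\min\big(1,\sqrt{K\log K/n}\,\big),$$
with constants depending only on $r$.

The proof is in Appendix G. No procedure for selecting summaries can therefore preserve uniform root-$n$ inference as $K\to\infty$. Weak dependencies escape detection at each visit, and their effects accumulate.

## 8. Discussion

With known summaries, the number of visits that a study can support is determined by the bias of the fitted densities. This suggests tuning them differently for long histories. At the threshold, the optimal fit uses a bounded number of observations per cube, far fewer than cross-validation would choose.

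Some questions remain open. Theorem 6.1 leaves a subpolynomial gap, and its upper bound needs (A4). For continuous nodes and $s>1$, the fitted kernels may be signed, and we do not have a polynomial-time method for evaluating $\hat MY$. The tuning uses the model constants. Finally, the lower bounds concern the least favorable design, and particular outcomes may allow longer histories.

## Appendix A. Efficient Influence Curve

Perturb $p_j$ to $(1+tS_j)p_j$, where $S_j(c,x)$ is bounded and has conditional mean zero. The derivative of $\Psi$ at $t=0$ is
$$M[YS_j(C_j^*,X_j)]=M[\dot Q_jS_j]=P[D_jS_j].$$
The last equality holds because, under $M$, the node $X_j$ depends on its past only through $C_j^*$. The baseline term is obtained in the same way, and the treatment mechanism does not enter $\Psi$.

Scores at different nodes are orthogonal, and $D_j$ lies in the closure of the scores at node $j$. Thus $D$ is the canonical gradient. Jensen's inequality gives $PD_j^2\le\tau\mathcal V_j(Q_j)$, and (1) completes the proof. ∎

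## Appendix B. Proof of Lemma 5.3

Let $\tilde M_{j-1}$ be the product of the first $j$ kernels. Let $u_j$ be the smallest constant such that
$$\|\tilde M_{j-1}f-Mf\|_{L^2}\le u_j\mathrm{Var}_M(f)^{1/2}$$
for all bounded $f(x_0,\dots,x_{j-1})$. Thus $u_0=0$.

Suppose $u_j$ is finite. Apply its definition to each coordinate of $T_jg$ and sum. By (2),
$$E\|(\tilde M_{j-1}-M)T_jg\|^2\le\kappa u_j^2\mathcal V_j(g),\qquad E\|\tilde M_{j-1}T_jg\|^2\le z_j^2\mathcal V_j(g),\tag{4}$$
where $z_j=1+\sqrt\kappa\,u_j$.

For bounded $f(x_0,\dots,x_j)$, let $f_l=E_M[f\mid X_0,\dots,X_l]$. Telescoping gives
$$\tilde M_jf-Mf=\sum_{l=0}^j\tilde M_{l-1}\xi_lf_l.\tag{5}$$
Split each summand into its conditional mean given $\mathcal F_l$ and a martingale difference. By (3), (4) and (1) applied to $f$, the martingale has norm at most $\alpha\max_{l\le j}z_l\,\mathrm{Var}_M(f)^{1/2}$. The conditional means have total norm at most
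$$\beta\sum_{l\le j}z_l\mathcal V_l(f_l)^{1/2}\le\beta\Big(\sum_{l\le j}z_l^2\Big)^{1/2}\mathrm{Var}_M(f)^{1/2}.$$
With $\bar z_j=\max_{l\le j}z_l$, we obtain
$$u_{j+1}\le\alpha\bar z_j+\beta\Big(\sum_{l\le j}\bar z_l^2\Big)^{1/2}.\tag{6}$$
In particular, every $u_j$ is finite. Since $\alpha\sqrt\kappa\le1/2$, (6) implies
$$\bar z_{j+1}^2\le8+8\beta^2\kappa\sum_{l\le j}\bar z_l^2.$$
Induction gives $\bar z_j^2\le8(1+8\beta^2\kappa)^j$. Substitution in (6) proves the lemma. ∎

## Appendix C. The Random Partition

We use the matrix Chernoff inequality (Tropp, 2012). Consider a sum of independent positive semidefinite matrices of size $q$, each of norm at most $H$, whose expectation has smallest eigenvalue $\lambda$. The sum has smallest eigenvalue at most $\lambda/2$ with probability at most $qe^{-\lambda/(8H)}$.

For a cube $B$ of side $2^{-l}$, we have $|e_B|^2\le C2^{ld}$ and $P[e_Be_B^\top]\succeq\delta I$. Hence
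$$P(B\text{ is not full})\le Ce^{-cn2^{-ld}}.\tag{7}$$
Summing over the ancestors of a cube $B$ of side $h$, and over their children, gives
$$P(B\notin\mathcal P_j)\le Ce^{-cn/k}.\tag{8}$$

Let $\hat h(c)$ be the side of the cube of $\mathcal P_j$ containing $c$. Let $\mathcal E_j\in\mathcal F_j$ be the event that all strata are full and
$$\int\hat h^{2s}\,dc+P_n\hat h^{2s}\le C_1h^{2s}.$$

**Lemma C.1.** If $k\le n$ and $C_1$ is large enough, then $P(\mathcal E_j^c)\le Ce^{-c\log^2n}$.

*Proof.* Let $S_l$ be the union of the parents of all non-full cubes of side $2^{-l}$. Then
$$\hat h^{2s}\le h^{2s}\Big(1+\sum_{l=1}^{l_*}2^{2s(l_*-l+1)}\mathbb I_{S_l}\Big).\tag{9}$$
By (7) and a union bound, all cubes with $n2^{-ld}\ge\log^2n$ are full, except on an event of the stated probability.

At each remaining level, $2^{(l_*-l)d}\le\log^2n$. Writing $|\cdot|$ for volume, we have
$$P_n(S_l)\le2|S_l|/\delta+U_l,\qquad U_l=\sum_{B\text{ of side }2^{1-l}}\big(P_n(B)-2|B|/\delta\big)_+.$$
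By (7) and the binomial Chernoff bound, both $|S_l|$ and $U_l$ have expectation at most $C\exp(-c2^{(l_*-l)d})$. Changing one observation changes either quantity by at most $C\log^2n/n$. The bounded differences inequality shows that they exceed their means by more than $n^{-1/4}$ with probability at most $\exp(-c\sqrt n/\log^4n)$. Integrating (9) and summing over levels proves the claim. ∎

## Appendix D. Proof of Theorem 5.2

Let $\xi_0$ be the empirical law of $L_0$ minus its true law. For $j\ge1$, put
$$\xi_j(\cdot\mid v)=\mathbb I_{\mathcal E_j}\,(\hat p_j-p_j)(\cdot\mid c_j^*(v)).$$
The resulting $\tilde M$ equals $\hat M$ on $\bigcap_j\mathcal E_j$. Since $\eta\le\bar\eta$ implies $K\le Cn^{2s/d}$, the complement has probability at most $Cn^{-2}$.

### D.1. Verification of (2) and (3)

At node zero, take $T_0g=\mathcal V_0(g)^{1/2}$. Now fix $j\ge1$. All integrals against $\nu$ use the measure of the relevant stratum.

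Let $\Pi(c,c')=\sum_Be_B(c)^\top e_B(c')$, summed over cubes of side $h$. Let $t(c,x)$ be the piecewise Taylor polynomial of $p_j(x\mid c)$ on those cubes, so that $|t-p_j|\le Ch^s$. Define
$$T^1g(v)=\Pi(\cdot,c_j^*(v))\,\dot g(v,\cdot)\in L^2(dc\,\nu(dx)),$$
$$T^2g(v)=h^{-s}\int\dot g(v,x)\,\{t(c_j^*(v),x)-p_j(x\mid c_j^*(v))\}\,\nu(dx).$$
We have $\Pi(c,c)\le Ck$ and $M\int\dot g^2d\nu\le\mathcal V_j(g)/\delta$. Therefore
$$M\|T^1g\|^2\le Ck\,\mathcal V_j(g),\qquad M|T^2g|^2\le C\,\mathcal V_j(g).$$
By (A1) and (A3), $C_j^*$ has Lebesgue density at most $\tau/\delta$. For a piecewise polynomial $f$ of unit norm on one stratum, Cauchy–Schwarz gives
$$|M[f(C_j^*)\dot g(\cdot,x)]|^2\le(\tau/\delta)\,M[\dot g(\cdot,x)^2;\ C_j^*\text{ in that stratum}].$$
Taking the supremum over $f$, integrating over $x$ and summing over strata gives $\|MT^1g\|^2\le C\mathcal V_j(g)$. A constant multiple of $(T^1,T^2)$ thus satisfies (2), with $\kappa=Ck$.

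Next let $\mu$ be $\mathcal F_j$-measurable, put $a=\mu T^1g$, and work on $\mathcal E_j$. For $c\in B\in\mathcal P_j$, define
$$F(c,x)=e_B(c)^\top\hat\Sigma_B^{-1}\int e_B(c')a(c',x)\,dc'.$$
Piecewise polynomials on $\mathcal P_j$ lie in the range of $\Pi$, and $\hat p_j$ has total mass one. Consequently,
$$\mu\xi_jg=P_nF(C_j,X_j).$$
Every cube of $\mathcal P_j$ is full, so
$$P_n\int F(C_j,x)^2\nu(dx)\le(2/\delta)\|a\|^2.\tag{10}$$
Given $\mathcal F_j$, the $X_{ij}$ are independent with densities at most $1/\delta$. The conditional variance of $\mu\xi_jg$ is therefore at most $C\|a\|^2/n$.

For the conditional mean, let $\hat t$ be the piecewise Taylor polynomial on $\mathcal P_j$, so that $|\hat t-p_j|\le C\hat h^s$. The definition of $F$ gives $P_n\int F\hat t\,d\nu=\langle a,\hat t\rangle$. Since $\dot g$ is centered, $\langle a,t\rangle=h^s\mu T^2g$. Hence
$$E(\mu\xi_jg\mid\mathcal F_j)=h^s\mu T^2g+\langle a,\hat t-t\rangle+P_n\int F\,(p_j-\hat t)\,d\nu.$$
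By (10) and the definition of $\mathcal E_j$, its absolute value is at most $Ch^s(|\mu T^2g|+\|a\|)$.

Thus (3) holds with $\alpha^2=C/n$ and $\beta=Ch^s$. Choose $c_0$ so that $\alpha^2\kappa\le1/4$. Since $\beta^2\kappa m\le C\eta^2$, Lemma 5.3 and its proof give
$$u_j\le Cn^{-1/2},\qquad z_j\le C\qquad\text{for all }j\le m+1.\tag{11}$$

### D.2. The Linear Term

Apply (5) to $Y$. The conditional means contribute at most $C\sqrt K h^s$ in $L^2$. In the martingale part, replace $\tilde M_{j-1}$ by $M$. By (1), (3), (4) and (11), this costs at most $C\sqrt k/n$ in $L^2$.

Let $a_j=MT^1Q_j$. Let $F_j$ be the corresponding function $F$ on $\mathcal E_j$, and zero otherwise. For cubes $B$ of side $h$, put
$$y_B(x)=\int e_B(c)a_j(c,x)\,dc,\qquad\Sigma_B=P[e_Be_B^\top],$$
and define $F_j^0(c,x)=e_B(c)^\top\Sigma_B^{-1}y_B(x)$ for $c\in B$. Then
$$\sum_B\|y_B\|_{L^2(\nu)}^2=\|a_j\|^2\le C\mathcal V_j(Q_j).$$

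On cubes of side $h$ belonging to $\mathcal P_j$, use $\hat\Sigma_B^{-1}-\Sigma_B^{-1}=\hat\Sigma_B^{-1}(\Sigma_B-\hat\Sigma_B)\Sigma_B^{-1}$. On coarser cubes, bound $F_j$ and $F_j^0$ separately, using (10) cube by cube. This yields
$$P_n\!\int(F_j-F_j^0)^2d\nu\le C\sum_B\|y_B\|_{L^2(\nu)}^2\Big\{\|\hat\Sigma_B-\Sigma_B\|^2+(1+\|\hat\Sigma_B\|)\,\mathbb I_{\{B\notin\mathcal P_j\}\cup\mathcal E_j^c}\Big\}.$$
Now $E\|\hat\Sigma_B-\Sigma_B\|^2\le P|e_B|^4/n\le Ck/n$. By Cauchy–Schwarz, (8) and Lemma C.1, the expression in braces has expectation at most $Ck/n$. Replacing every $F_j$ by $F_j^0$ in the martingale therefore costs at most $C\sqrt k/n$ in $L^2$.

Define
$$D_j^{(k)}=F_j^0(C_j,X_j)-E[F_j^0(C_j,X_j)\mid C_j],\qquad D^{(k)}=Q_0-\Psi+\sum_{j\ge1}D_j^{(k)}.$$
We have proved
$$\|\tilde MY-\Psi-P_nD^{(k)}\|_{L^2}\le C\eta/\sqrt n.\tag{12}$$

Truncation cannot increase the squared error. To bound its effect on the expansion, put $q=\min(\Psi,1-\Psi)$, so that $\mathrm{Var}_M(Y)\le q$. By (11), truncation changes $\tilde MY$ in $L^1$ by at most
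$$E(\tilde MY-\Psi)^2/(4q)\le C/n.$$
If $q=0$, then $\tilde MY=\Psi$ almost surely. Together with (12) and the bound on $P(\bigcup_j\mathcal E_j^c)$, this proves both displayed inequalities of the theorem.

### D.3. Variance and Normal Approximation

For each $x$, we have $y_B(x)=\int e_B(c)D_j(c,x)\,G_j(dc)$. Thus $F_j^0(\cdot,x)$ is the $L^2(G_j)$ projection of $D_j(\cdot,x)$ onto piecewise polynomials.

Within a cube of side $h$, the ratio $p_j(x\mid c)/p_j(x\mid c')$ is at most $1+Ch^{s\wedge1}$. Freeze $c'$ in each cube and use that projections reduce norms. We obtain
$$P(D_j^{(k)})^2\le(1+Ch^{s\wedge1})\,PD_j^2.$$
Summing gives the variance bound. Density of piecewise polynomials gives $D^{(k)}\to D$ for fixed $K$ and $P$.

Next, $|y_B|\le M|e_B(C_j^*)|\le Ck^{-1/2}$, so $|D_j^{(k)}|\le C$. The predictable variation of the martingale $D^{(k)}$ is at most $1+Ck\sum_j\|a_j\|^2\le Ck$, and its mean is $\sigma_k^2$. The martingale Rosenthal inequality (Burkholder, 1973) bounds the fourth moment by a constant times the second moment of the predictable variation plus the sum of the increments' fourth moments. Hence
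$$P(D^{(k)})^4\le Ck\sigma_k^2,\qquad P|D^{(k)}|^3\le C\sqrt k\,\sigma_k^2.\tag{13}$$
The Wasserstein Berry–Esseen bound (Goldstein, 2007) shows that $\sqrt nP_nD^{(k)}$ is within $CP|D^{(k)}|^3/(\sigma_k^2\sqrt n)\le C\sqrt{k/n}$ of $N(0,\sigma_k^2)$. This completes the proof. ∎

*Proof of Corollary 5.4.* In each batch, the standardized remainder has expected absolute value at most $C\sqrt b\,\eta$. The largest remainder therefore tends to zero in probability. By (13), the standardized linear terms have bounded fourth moments, so their sample covariance is consistent. The same bound gives Lyapunov's condition for the full-sample vector. Coverage follows by passing to subsequences along which its covariance converges. ∎

Since the expansion and (13) apply to each target separately, they also give the positive statements of Theorem 5.1 for the two natural effects.

## Appendix E. Upper Bound for Finite-Valued Nodes

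We may assume $K\le n^{2s/d}$, since the bound is otherwise trivial. Let $\mathcal G_j$ be the event that every cube $B$ of side $h$ is full and satisfies $P_n(B)\le2|B|/\delta$. Take $k$ to be a small enough multiple of $n/\log n$. By (7) and the binomial Chernoff bound, all $\mathcal G_j$ hold with probability at least $1-Cn^{-2}$.

On $\mathcal G_j$ we have $\sum_iW_i(c)^2\le Ck/n$, and at most $Cn/k$ weights are nonzero. Thus $\sum_i|W_i(c)|\le C$. Because the weights reproduce polynomials, $\bar p_j=E(\hat p_j\mid\mathcal F_j)$ differs from $p_j$ by at most $Ch^s$ at every point.

Now put $\xi_j=\mathbb I_{\mathcal G_j}(\hat p_j-\bar p_j)$, evaluated at $c_j^*(v)$, and keep $\xi_0$ as before. Appendix D.1 verifies (2) and (3) with $\beta=0$. Lemma 5.3 gives
$$\|\tilde MY-\Psi\|_{L^2}\le C/\sqrt n.$$

For $c\in B$, on $\mathcal G_j$,
$$(\hat p_j-\bar p_j)(\{x\}\mid c)=e_B(c)^\top\hat\Sigma_B^{-1}P_n\big[e_B(C_j)\{\mathbb I_{\{X_j=x\}}-p_j(\{x\}\mid C_j)\}\big].$$
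Given $\mathcal F_j$, each coordinate of the last vector is sub-Gaussian with variance proxy $C/n$. Also $|e_B|\le C\sqrt k$. A union bound, with the multiple defining $k$ reduced if necessary, shows that all these differences are at most $\delta/(4J)$ in absolute value with probability at least $1-Cn^{-2}$.

True probabilities are at least $\delta/J$. For large $n$, both $\hat p_j$ and $p_j+\xi_j$ are then probability kernels bounded below by $\delta/(2J)$, and they differ by at most $Ch^s$. The chain rule gives $\mathrm{KL}(\tilde M\|\hat M)\le CKh^{2s}$. By Pinsker's inequality,
$$|\tilde MY-\hat MY|\le C\sqrt K\,h^s.$$
This proves the upper bound. ∎

## Appendix F. Lower Bounds

### F.1. The Design

Let $L_0=U$ be uniform on $[0,1]^d$, let $A_t=A\in\{0,1\}$, and take $\bar a=\bar1$, $\bar a'=\bar0$. Every summary is $(A,U)$. The nodes $R_t,Z_t$ are constant, the $L_t\in\{-1,1\}$ are conditionally independent, and
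$$Y=\tfrac12+\tfrac12\sin\Big(\omega\sum_{t=1}^KL_t\Big),\qquad\omega=K^{-1/2}.$$

Suppose the $L_t$ are independent with means $\theta s_t$, where $s_t=\pm1$. Multiplying their characteristic functions gives
$$EY-\tfrac12=\tfrac12\,(\cos^2\omega+\theta^2\sin^2\omega)^{K/2}\sin\Big(\vartheta\sum_ts_t\Big),\qquad\vartheta=\arctan(\theta\tan\omega).\tag{14}$$
The power in (14) lies in $[1/2,1]$. If $0\le\theta\sqrt K\le1/2$, then
$$\tfrac34\theta\sqrt K\le K\vartheta\le\min(1,2\theta\sqrt K).$$
When all $s_t=1$, the right side of (14) is therefore an odd function $f(\theta)$ satisfying $\theta\sqrt K/8\le f(\theta)\le\theta\sqrt K$ in this range.

Comparing constant treated means $\pm c/\sqrt{nK}$ gives the lower bound $cn^{-1/2}$ by the two-point method.

For the other bounds, divide $[0,1]^d$ into $k=h^{-d}$ dyadic cubes. Fix a nonzero smooth function $0\le\psi\le1$ supported inside the open unit cube, and rescale it to $\psi_B$ on each cube. For $u\in B$, set
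$$P(A=1\mid U=u)=\pi_B\in[1/4,1/2],\qquad E(L_t\mid A,U=u)=A\,\varepsilon\lambda_B\psi_B(u),\quad\lambda_B=\pm1.$$
Conditions (A1)–(A4) hold if $\varepsilon\le c_1h^s$ for a small $c_1\le1/2$. If also $b:=\varepsilon\sqrt K\le1/2$, then
$$\Psi=\tfrac12+\bar f\,\bar\lambda,\qquad\bar\lambda=k^{-1}\sum_B\lambda_B,\qquad\bar f=\int f(\varepsilon\psi)\in[cb,b].$$
The natural direct effect is $\Psi-1/2$. Moving the signs $L_t$ to the mediator nodes makes the same quantity the natural indirect effect. All bounds below therefore apply to both effects.

### F.2. The Priors

Fix an integer $\ell\ge1$, and let $\pi_i=(1+i/\ell)/4$ for $0\le i\le\ell$. Let $\zeta$ be the signed measure of total variation one with masses proportional to $(-1)^i\binom\ell i/\pi_i$ at the points $\pi_i$.

The $\ell$th difference of a polynomial of degree below $\ell$ vanishes, so
$$\int\pi^q\,d\zeta=0\qquad(1\le q\le\ell).$$
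Also,
$$\sum_i(-1)^i\binom\ell i\frac1{\pi_i}=\frac{\ell!\,(4\ell)^{-\ell}}{\prod_i\pi_i}\ge2(2e)^{-\ell}.$$
The normalizing constant is at most $4\cdot2^\ell$. Thus the total mass $\gamma$ of $\zeta$ is at least $(4e)^{-\ell}/2$.

Under the prior labeled $\pm$, draw the $\pi_B$ independently from $|\zeta|$. Set $\lambda_B$ equal to $\pm$ the sign of $\zeta$ at $\pi_B$. Then $E\bar\lambda=\pm\gamma$ and $\mathrm{Var}(\bar\lambda)\le1/k$.

Condition on the cube containing each subject. These assignments have the same law under both priors, and different cubes are then independent. Consider a cube with $N$ subjects, $N_1$ of them treated, and define
$$\mathcal L_\pm=\prod_{i\text{ treated}}\prod_t\{1\pm\varepsilon\psi_B(U_i)L_{it}\},\qquad\varphi(\pi)=\pi^{N_1}(1-\pi)^{N-N_1}.$$
The two mixture densities $g_\pm$ in this cube satisfy
$$g_+-g_-=(\mathcal L_+-\mathcal L_-)\int\varphi\,d\zeta,\qquad g_++g_-=(\mathcal L_++\mathcal L_-)\int\varphi\,d|\zeta|.$$
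The difference vanishes if $N_1=0$ or $N\le\ell$. In all cases,
$$(\sqrt{g_+}-\sqrt{g_-})^2\le2(\sqrt{\mathcal L_+}-\sqrt{\mathcal L_-})^2\int\varphi\,d|\zeta|.$$
The squared Hellinger distance between single signs with means $\pm\theta$ is at most $2\theta^2$. Integrating, and summing over treatment patterns, bounds the squared Hellinger distance in the cube by $4Nb^2\mathbb I_{\{N>\ell\}}$.

Summing over cubes and averaging over assignments gives
$$\mathrm{TV}^2\le4nb^2\,P\{\mathrm{Bin}(n-1,1/k)\ge\ell\}\le4nb^2(n/k)^\ell,\tag{15}$$
where $\mathrm{TV}$ is the total variation distance between the two mixtures.

### F.3. The Rate

For $\rho\ge1$, choose
$$\ell=\big\lceil\sqrt{\log(16\rho')}\,\big\rceil,\qquad ne^\ell\le k\le2^dne^\ell,\qquad\varepsilon=c_1h^s\sqrt{\rho'/\rho}.$$
Then $ce^{-C\ell}\rho'\le nb^2\le\rho'/4$, so $b\le1/2$, and (15) gives $\mathrm{TV}\le1/4$.

Moreover, $k\gamma^2\to\infty$ uniformly in $K$. With prior probability at least $7/8$, the number $\Psi-1/2$ therefore has the sign of the prior and absolute value at least $\bar f\gamma/2$.

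The two error probabilities of any test sum to at least $3/4$. So under one prior, any estimator has error at least $\bar f\gamma/2$ with probability at least $1/4$. Since $\bar f\gamma\ge c\sqrt{\rho'/n}\,e^{-C\ell}$, the lower bound in Theorem 6.1 follows. After multiplication by $\sqrt n$, it is unbounded whenever $\rho_n$ is unbounded. This proves necessity in part 3 of Theorem 5.1.

### F.4. Failure of Uniform Normality

Suppose $\rho_n\ge\rho_0$ along a subsequence, where $0<\rho_0\le1$. For a large constant $H$, take $\ell=1$ and $Hn\le k\le2^dHn$. Put
$$\theta^2=c\rho_0H^{-2s/d},\qquad\varepsilon=\theta/\sqrt{nK}.$$
For small $c$ this is admissible and $\theta\le1/2$. By (15), $\mathrm{TV}\le2\theta/\sqrt H$. Under the prior $\pm$, the number $\pm\sqrt n(\Psi-1/2)$ lies in $[c\theta,\theta]$ with probability tending to one.

Let $\chi$ be truncation to $[-1,1]$, and let $N$ be standard normal. For bounded $\varsigma$, the function $t\mapsto E\chi(t+\varsigma N)$ is odd, with derivative bounded below on $[-1/2,1/2]$. A uniformly asymptotically normal estimator $\check\Psi$ would therefore satisfy
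$$E_+\chi\{\sqrt n(\check\Psi-\tfrac12)\}-E_-\chi\{\sqrt n(\check\Psi-\tfrac12)\}\ge c'\theta-o(1),$$
with $c'>0$ independent of $H$. The left side is at most $2\,\mathrm{TV}\le4\theta/\sqrt H$. Taking $H$ large gives a contradiction, which proves part 2 of Theorem 5.1. ∎

## Appendix G. Proof of Theorem 7.1

*Upper bound.* Every event specifying $A$ and at most $2r$ other nodes has probability at least $4^{-2r}/2$. Let $\Delta_j$ be the largest error among the empirical conditional probabilities of $X_j=1$ given such events in its past. Hoeffding's inequality and a union bound give $E\Delta_j^2\le C\log K/n$.

A candidate kernel depends on $A$ and at most $r$ parents, and takes values in $[1/4,3/4]$. Define its discrepancy as its largest deviation from the empirical conditional probabilities, over conditioning sets of at most $2r$ nodes that contain its parents. Choose a candidate of minimal discrepancy.

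The true kernel has discrepancy at most $\Delta_j$. Conditioning on the union of the two parent sets shows that the chosen kernel is within $2\Delta_j$ of the truth everywhere. Thus $\mathrm{KL}(M\|\hat M)\le C\sum_j\Delta_j^2$, and Pinsker's inequality gives the bound.

*Lower bound.* Put $K'=\lfloor K/2\rfloor$. Let $Z_1,\dots,Z_{K'}$ be independent given $A$, with mean zero under treatment and mean $1/2$ under control. For $K'<t\le2K'$, let $L_t$ have conditional mean $A\theta Z_{u_t}Z_{v_t}$, where $u_t<v_t\le K'$. All other nodes are fair signs. Use the outcome of Appendix F.1 on these $K'$ nodes $L_t$, and set
$$\theta^2=\min\{\log K'/n,\ 1/(4K')\}.$$

Under $M$, the sum $S=\sum_tZ_{u_t}Z_{v_t}$ has mean $K'/4$ and satisfies $|S|\le K'$. With $\vartheta$ as in (14) and $K'$ in place of $K$, we have $K'\vartheta\le1$ and
$$E\sin(\vartheta S)\ge K'\vartheta/4-(K'\vartheta)^3/6\ge K'\vartheta/12.$$
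Hence $\Psi-1/2\ge\theta\sqrt{K'}/64$ for every choice of pairs. Under the null law $\theta=0$, we have $\Psi=1/2$.

Choose the pairs independently and uniformly from the $p=\binom{K'}2$ possibilities. Given all treatments and mediators, the data for different nodes $L_t$ are independent under this mixture. Under treatment, products from distinct pairs are orthogonal. The expected conditional $\chi^2$ divergence from the null at one node is therefore $\{(1+\theta^2/2)^n-1\}/p$. It follows that
$$\mathrm{KL}(\text{mixture}\,\|\,\text{null})\le\frac{K'e^{n\theta^2/2}}p\le\frac{2\sqrt{K'}}{K'-1}\le\frac12.$$
Pinsker's inequality and the usual testing argument give risk at least $c\theta\sqrt{K'}$. ∎
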